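# Bayesian Monitoring of a Diffusive Particle: Arbitrary Measurements and the Marginal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple random walk on the line is observed through independent noisy measurements at every site, and $S_t$ is the Shannon entropy of its posterior position. To any measurement with a likelihood ratio we attach an explicit length $\ell_t$. We prove that $S_t=\ln\min(\ell_t,\sqrt t)+O(1)$, on average and for typical records, provided this length varies by a bounded factor between times $t/2$ and $t$. No weak-noise or moment assumption is needed. This extends the law $\min(\alpha,1/2)\ln t$, previously derived with replicas for weak monitoring of strength $t^{-\alpha}$. For detectors with rare clicks the exponents change, and the threshold can move to $\alpha=1$. For weak measurements of regularly varying strength $c_t\to0$ we also identify the constant term: $\langle S_t\rangle=\frac12\ln(t/8)+\Phi(c_t\sqrt t)+o(1)$, with the same function $\Phi$ for all such protocols, including the marginal case $\alpha=1/2$. We construct $\Phi$, confine it between explicit bounds at most $\frac12\ln2$ apart, and prove two-term expansions at weak and strong coupling. We do not obtain a closed form for it.

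---

An observer who follows a random walker through noisy images learns something from each image and loses part of it at each step of the walker. The posterior is the Gibbs measure of a directed polymer whose environment is biased by the true trajectory [2–4]. On trees and in three spatial dimensions, this competition is found to produce a tracking transition [3–5]. On the line, simulations and scaling arguments indicate that any constant signal keeps the error bounded [3].

Gerbino, Giachetti, Le Doussal and De Luca [1] recently computed the posterior entropy on the line. For a monitoring strength proportional to $t^{-\alpha}$ they found
$$\langle S_t\rangle=\min(\alpha,\tfrac12)\ln t+O(1),\tag{1}$$
along with the constants and first corrections for $\alpha\neq1/2$. The threshold is the one identified in Ref. [6] for a polymer with decaying, unbiased disorder. The calculation of Ref. [1] is done in the weak-noise continuum limit and, for $\alpha>0$, uses an analytic continuation in the number of replicas. At $\alpha=1/2$ it leads to a trapped Lieb–Liniger gas with no known solution. A constant term and its two limiting forms are anticipated there, and their analysis is left open.

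In this Letter we work directly on the lattice and prove two stronger statements. The first covers arbitrary measurement laws. Each law defines a length $\ell_t$, and if this length varies by a bounded factor on $(t/2,t]$, then
$$S_t=\ln\min(\ell_t,\sqrt t)+O(1),\tag{2}$$
with exponential tails for the random error. The second covers weak measurements of regularly varying strength $c_t\to0$, for which
$$\langle S_t\rangle=\tfrac12\ln\frac t8+\Phi\big(c_t\sqrt t\,\big)+o(1).\tag{3}$$
One function $\Phi$ thus describes both phases and the marginal case. The proofs use no analytic continuation and are given in the End Matter (EM) and the Supplemental Material (SM).

*Discrete model and the resolution length.*—The simple random walk $X_u$ starts at the origin. At each time $u\ge1$ and each site $j$, the observer receives an outcome with law $P_{1,u}$ if $X_u=j$ and $P_{0,u}$ otherwise. The outcomes are independent given the path. Our only standing assumption is that the likelihood ratio $L_u=dP_{1,u}/dP_{0,u}$ exists.

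Let $Y$ be the record up to time $t$. Let $z_j$ be the sum, over paths from $0$ to $j$, of $2^{-t}$ times the product of the likelihood ratios along the path, and put $Z=\sum_jz_j$. The posterior is $p_j=z_j/Z$, and $S_t=-\sum_jp_j\ln p_j$. We write $\mathbb P$ and $\langle\cdot\rangle$ for the true law and its average. The subscript $0$ denotes the blank law, under which every outcome follows $P_{0,u}$. Bayes' rule reads
$$\langle F(X_t,Y)\rangle=\sum_j\langle z_j\,F(j,Y)\rangle_0 .\tag{4}$$
In particular $\langle1/Z\rangle\le1$, and $\langle S_t\rangle=\langle-\ln p_{X_t}\rangle$ is the conditional entropy $H(X_t|Y)$.

Define
$$\Lambda_u(\rho)=\Big\langle\frac{(L_u-1)^2}{1-\rho+\rho L_u}\Big\rangle_0,\qquad \ell_u=\inf\{\ell\ge2:\ \ell\,\Lambda_u(1/\ell)\ge1\},\tag{5}$$
with $\inf\emptyset=\infty$. Here $\Lambda_u(\rho)$ is the Fisher information in one outcome from a site occupied with probability $\rho\in(0,1)$. The function $\ell\Lambda_u(1/\ell)$ is continuous and nondecreasing for $\ell\ge2$. It measures the signal-to-noise ratio collected while the walker diffuses across $\ell$ sites. Finally, set
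$$\ell_t^-=\min\Big(\sqrt t,\ \min_{t/2<u\le t}\ell_u\Big),\qquad \ell_t^+=\min\Big(\sqrt t,\ \max_{t/2<u\le t}\ell_u\Big).$$
The positive constants $C$ and $\kappa$ may change from line to line.

*Arbitrary measurements.*—The two lengths bound the entropy for every protocol.

**Theorem 1.** *There is an absolute constant $C$ such that, for all measurement laws and all $t\ge1$,*
$$\langle e^{S_t}\rangle\le C\,\ell_t^+,\qquad \langle e^{-S_t/3}\rangle\le C\,(\ell_t^-)^{-1/3}.\tag{6}$$
*Consequently $\ln\ell_t^--C\le\langle S_t\rangle\le\ln\ell_t^++C$. Moreover, $S_t$ lies outside $[\ln\ell_t^--x,\ \ln\ell_t^++x]$ with probability at most $Ce^{-x/3}$.*

Nothing is assumed before time $t/2$. Equation (1) is the case $\ell_t\asymp t^\alpha$. At $\alpha=0$, the theorem shows that any fixed pair $P_0\neq P_1$ keeps the average entropy bounded.

Outside the weak-noise regime, the Kullback–Leibler divergence, which defines the monitoring strength in Ref. [1], no longer fixes the exponent. Take a detector that clicks with probability $t^{-\alpha}$ on the occupied site and $t^{-\beta}$ elsewhere, where $0<\alpha<\beta$. For large $t$ and $\rho\le1/2$ we have $\Lambda_t(\rho)\asymp t^{-2\alpha}/(t^{-\beta}+\rho t^{-\alpha})$. Hence
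$$\langle S_t\rangle=\min\big\{\tfrac12,\ \max(2\alpha-\beta,\ \tfrac\alpha2)\big\}\ln t+O(1).\tag{7}$$
The divergence is of order $t^{-\alpha}\ln t$ for every $\beta>\alpha$. Yet for $\beta\ge3\alpha/2$ the coefficient is $\min(\alpha/2,1/2)$, and the threshold lies at $\alpha=1$.

The same length controls the memory of the observer. Below, $I$ denotes mutual information.

**Theorem 2.** *Suppose $\ell_t^+\le A\ell_t^-$. With constants depending only on $A$,*
$$I(X_s;X_t|Y)\le\begin{cases}C(s/t)^{1/8},&0\le s\le t/2,\\[2pt] C\,e^{-\kappa(t-s)/(\ell_t^+)^2},&0\le s\le t-(\ell_t^+)^2 .\end{cases}\tag{8}$$

We have $\langle S_t\rangle=H(X_t|Y,X_s)+I(X_s;X_t|Y)$, and the first term depends only on the last $t-s$ measurement laws. So if two protocols satisfy the hypothesis and share these laws, their average entropies differ by at most the larger of their bounds (8). For example, let $\ell_t\asymp t^\alpha$ with $\alpha<1/2$. The history before $t/2$ then contributes at most $C\exp(-\kappa t^{1-2\alpha})$, and no power-law correction can depend on it.

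*Weak monitoring and the continuum limit.*—We call the measurements *weak, of strength $c_u>0$,* if
$$c_u\to0\quad\text{and}\quad\sup_{0<\rho<1}\big|\sqrt2\,\Lambda_u(\rho)/c_u-1\big|\to0\qquad(u\to\infty).\tag{9}$$
Then $\ell_u\sim\sqrt2/c_u$. Both examples of Ref. [1] qualify (SM, Sec. I), and $c_u$ agrees asymptotically with the strength used there at unit time step.

For a bounded, piecewise continuous function $c\ge0$, the continuum model and its entropy are [1]
$$\partial_tz=\partial_x^2z+\sqrt{2c(t)}\,\xi z,\qquad \overline{S(t)}=\overline{Z\ln Z}-\int dx\;\overline{z\ln z}.\tag{10}$$
Here $\xi$ is space-time white noise, $z(x,0)=\delta(x)$, $Z=\int z\,dx$, and the bar averages over $\xi$. We write $S_\infty=1+\gamma_{\rm E}+\ln2$.

*The marginal case $\alpha=1/2$ and the crossover.*—Let $\Phi_\epsilon(g)$ be the value of $\overline{S(1)}$ for $c(s)=g\,s^{-1/2}\mathbf 1_{s>\epsilon}$. We compare it with the static quantity
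$$\Psi(g)=\mathbb E\ln\int_{\mathbb R}dy\,\exp\Big[\sqrt g\,B(y)-\frac{g|y|}2-\frac{\eta y}2-\frac{y^2}4\Big],\tag{11}$$
where $B$ is a standard two-sided Brownian motion and $\eta\sim\mathcal N(0,2)$ is independent of it.

**Theorem 3.** *For every $g\ge0$ the limit $\Phi(g)=\lim_{\epsilon\to0}\Phi_\epsilon(g)$ exists, and $|\Phi_\epsilon-\Phi|\le C\epsilon^{1/8}$ for $\epsilon\le1/2$.*

*(a) Equation (3) holds whenever the measurements satisfy (9) and $c_t$ is regularly varying, of any index $-\alpha\le0$.*

*(b) $\Phi$ is continuous and nonincreasing, and $\Phi(g)+\ln g$ is nondecreasing. For all $g>0$,*
$$\Psi(g)\le\Phi(g)\le\Psi(\sqrt2\,g)+\tfrac12\ln2 ,\tag{12}$$
*and these bounds are at most $\frac12\ln2$ apart.*

*(c) At the two ends,*
$$\Phi(g)=\begin{cases}\frac12\ln(4\pi e)-\dfrac{\ln2}{\sqrt{2\pi}}\,g+O\big((g\ln\frac1g)^{3/2}\big),&g\to0,\\[8pt] S_\infty-\ln g-\dfrac{2\zeta(3)}{g^2}+O\big(g^{-4}\ln^2g\big),&g\to\infty .\end{cases}\tag{13}$$

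The leading terms in (13) were anticipated in Ref. [1]. The next terms agree with the formal limits $\alpha\to1/2^\pm$ of the corrections computed there.

The theorem also resolves logarithmic perturbations of the threshold. If $c_t=t^{-1/2}(\ln t)^b$ with $b>0$, then $\langle S_t\rangle=\frac12\ln(t/8)-b\ln\ln t+S_\infty+o(1)$. Among the protocols in (a), the entropy is asymptotically that of the unmonitored walk if and only if $c_t\sqrt t\to0$.

*Slowly decreasing monitoring.*—The strong-coupling expansion is a case of a result that does not require a power law.

**Theorem 4.** *Let $c\ge0$ be bounded and piecewise continuous on $[0,t]$. Suppose that on $[t/2,t]$ it is positive and $C^2$, with $0\le-\dot c\le Ac/t$ and $|\ddot c|\le Ac/t^2$. If $g=c(t)\sqrt t$ is large enough, then*
$$\overline{S(t)}=S_\infty-\ln c(t)+4\zeta(3)\frac{\dot c(t)}{c(t)^3}+O\big(g^{-4}\ln^2g\big).\tag{14}$$
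*The threshold on $g$ and the implied constant depend only on $A$.*

For $0<\alpha<1/2$ this proves the correction found by replicas in Ref. [1], with a remainder larger by $\ln^2g$ than the one predicted there.

*Discussion.*—The main step is to show that two samples from the posterior must meet, quickly when $\ell_t\ll\sqrt t$. This gives both localization and loss of memory, using nothing about the measurements beyond $\Lambda$. We combine it with several existing tools:

- the fractional-moment method of Comets–Vargas and Lacoin [7], with a strip statistic of the kind used for trail detection [8];
- the "less noisy" ordering of channels [9];
- the intermediate-disorder limit [10];
- the Burke property of the log-gamma polymer and its inhomogeneous version [11], applied to the schedule $c\propto1/t$ singled out in Ref. [6].

Size-biased stationary profiles also appear in the study of stochastic Burgers shocks [12].

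A closed form for $\Phi$ remains open, as does the constant term for measurements that violate (9). We have not addressed two finer predictions of Ref. [1]: the decaying corrections for $\alpha>1/2$ and the exact relaxation rate at constant strength.

## References

[1] F. Gerbino, G. Giachetti, P. Le Doussal, and A. De Luca, *Bayesian Monitoring of a Diffusive Particle in One Dimension*, arXiv:2609.28655.

[2] T. Jin and D. G. Martin, Phys. Rev. Lett. **129**, 260603 (2022).

[3] S. W. P. Kim and A. Lamacraft, Phys. Rev. E **111**, 024135 (2025).

[4] F. Gerbino, G. Giachetti, P. Le Doussal, and A. De Luca, Phys. Rev. Res. **7**, 033105 (2025).

[5] E. McCulloch and A. Nahum, arXiv:2609.00144.

[6] G. Barraquand, P. Le Doussal, and A. Rosso, Phys. Rev. E **101**, 040101 (2020).

[7] F. Comets and V. Vargas, ALEA **2**, 267 (2006); H. Lacoin, Commun. Math. Phys. **294**, 471 (2010).

[8] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, Ann. Statist. **36**, 1726 (2008).

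[9] The ordering is due to Körner and Marton, and its concavity criterion to van Dijk. See Y. Polyanskiy and Y. Wu, arXiv:1508.06025; A. Makur and Y. Polyanskiy, arXiv:1609.06877.

[10] T. Alberts, K. Khanin, and J. Quastel, Ann. Probab. **42**, 1212 (2014).

[11] T. Seppäläinen, Ann. Probab. **40**, 19 (2012); I. Corwin, N. O'Connell, T. Seppäläinen, and N. Zygouras, Duke Math. J. **163**, 513 (2014).

[12] A. Dunlap and L. Ryzhik, arXiv:2009.04369; A. Dunlap and E. Sorensen, arXiv:2406.06502.

[13] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory* (Springer, 1981).

[14] D. Dufresne, Scand. Actuar. J. **1990**, 39 (1990).

[15] H. Rubin and K.-S. Song, Ann. Statist. **23**, 732 (1995).

[16] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

## End Matter

We abbreviate $\ell^\pm=\ell_t^\pm$.

*A) Height of the posterior.*—We first show that the posterior cannot be much higher than $1/\ell^-$ at the true position.

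**Lemma 1.** *Let $0\le s\le t-(\ell^-)^2/4$, and let $q$ be the law of $X_t$ given $Y$ and $X_s$. Then $\langle q_{X_t}^{1/3}\rangle\le C(\ell^-)^{-1/3}$.*

*Proof.* Put $\lambda=\ell^-/2$ and $m=\lfloor\lambda^2\rfloor\le t/4$. We may assume $\lambda\ge4$. For $t-m<u\le t$ we have $\lambda<\ell_u$, so
$$\Big\langle\frac{(L_u-1)^2}{1+L_u/\lambda}\Big\rangle_0\le\Lambda_u(1/\lambda)\le\frac1\lambda .$$
The integrand is at least $\lambda L_u/8$ when $L_u>\lambda$, and at least $(L_u-1)^2/2$ otherwise. Therefore
$$P_{1,u}(L_u>\lambda)\le8/\lambda^2,\qquad\langle(L_u-1)^2\mathbf 1_{L_u\le\lambda}\rangle_0\le2/\lambda .$$

Let $\tau$ be the last time in $(t-m,t]$ at which the likelihood ratio on the occupied site exceeds $\lambda$, with $\tau=t-m$ if there is none. These exceedances are independent of one another and of the path. Condition on $\tau$, and on the path and record up to $\tau$. The remaining $n=t-\tau$ steps form a copy of our model, with $P_{1,u}$ conditioned on $L_u\le\lambda$. Its likelihood ratios have blank variance at most
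$$4\big\langle(L_u\mathbf 1_{L_u\le\lambda}-1)^2\big\rangle_0\le\chi:=10/\lambda .$$
Write $q'=z'/Z'$ for its posterior.

By (4), the conditional mean of $z'_{X_t}$ is $\sum_j\langle z_j'^{\,2}\rangle_0$. This is a sum over two free walks that end together, with a factor at most $1+\chi$ at each meeting. Two free walks coincide at time $u$ with probability $[x^u](1-x)^{-1/2}$. Expanding in $\chi$ gives, for $n\ge1$,
$$\sum_j\langle z_j'^{\,2}\rangle_0\le(1+\chi)\sum_{k=1}^n\chi^{k-1}\frac{\Gamma(n+k/2)}{\Gamma(k/2)\,n!}\le\frac C{\sqrt n}\sum_{k\ge1}\frac{(\chi\sqrt{2n})^{k-1}}{\Gamma(k/2)}\le\frac C{\sqrt{n+1}},$$
because $\chi\sqrt n\le10$. The final bound also holds for $n=0$. Each value $n<m$ has probability at most $8/\lambda^2$, so averaging over $n$ yields $\langle z'_{X_t}\rangle\le C/\lambda$.

We also have $\langle1/Z'\rangle\le1$. Since $q'$ conditions on more than $q$ does, $\langle q_{X_t}/q'_{X_t}\rangle\le1$. Hölder's inequality applied to
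$$q_{X_t}=\frac{q_{X_t}}{q'_{X_t}}\cdot\frac1{Z'}\cdot z'_{X_t}$$
finishes the proof. ∎

*B) Meeting of two replicas.*—Given $Y$, draw a path $X'$ from the posterior, independently of $X$. Each of $X$ and $X'$ is marginally a simple random walk. Let $N_s$ be the event that they do not meet during $[s,t]$.

**Lemma 2.** *With absolute constants:*

*(i) $\mathbb P(N_s)\le C(s/t)^{1/4}$ for $0\le s\le t/2$;*

*(ii) $\mathbb P(N_s)\le Ce^{-\kappa(t-s)/(\ell^+)^2}$ for $0\le s\le t$;*

*(iii) $\langle|X_t-X'_t|\rangle\le C\ell^+$.*

*Proof.* Condition on the record up to time $s$, and let $\pi$ be the posterior at that time. For $J\subset\mathbb Z$, let $Z_J$ be the partition function on $[s,t]$ with initial weights $\pi\mathbf 1_J$. Let $D_J\le Z_J^2$ be the corresponding sum over ordered pairs of disjoint paths. The future record has density $Z_{\mathbb Z}$ with respect to the blank law, so
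$$\mathbb P(N_s,\ X_s,X_s'\in J\mid\text{record up to }s)=\langle D_J/Z_{\mathbb Z}\rangle_0\le\langle D_J/Z_J\rangle_0 .\tag{15}$$
Disjoint paths see independent outcomes. Hence $\langle D_J\rangle_0$ is the probability of the same event for two independent *unmonitored* walks started from $\pi$.

For (i), take $J=\mathbb Z$ and use $D_J/Z_J\le D_J^{1/2}$. Two free walks at distance $d$ avoid each other for $t-s$ steps with probability at most $Cd/\sqrt{t-s}$. Since $\langle\sum_j\pi_j|j|\rangle\le\sqrt s$, Jensen's inequality gives (i).

Claims (ii) and (iii) are trivial if $\ell^+=\sqrt t$. Otherwise put $\ell=\ell^+$, so that $\ell\ge2$ and $\Lambda_u(1/\ell)\ge1/\ell$ on $(t/2,t]$. We proceed in three steps.

**One block.** With $\rho=1/\ell$, score each outcome by
$$f_u=\frac{L_u-1}{\Lambda_u(\rho)\,(1-\rho+\rho L_u)} .$$
Its mean under $P_{1,u}$ exceeds its mean under $P_{0,u}$ by one. Its second moment under $(1-\rho)P_{0,u}+\rho P_{1,u}$ is $1/\Lambda_u(\rho)\le\ell$. Its variance is therefore at most $2\ell$ under $P_{0,u}$ and at most $\ell^2$ under $P_{1,u}$. Subtract its blank mean.

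Fix a large $M$, and put $b=\lceil M\ell\rceil$, $R=M^{1/3}$ and $I_i=[ib,(i+1)b)$. Consider $b^2$ consecutive steps within $(t/2,t]$, started from any law on $I_0$, with partition function $Z$. Let $E$ be the event that the scores in the strip $|j|\le Rb$ sum to at least $b^2/2$.

Under the blank law the sum has mean zero and variance at most $6Rb^3\ell$. Given a path that stays in the strip, it has mean $b^2$ and variance at most $6Rb^3\ell+b^2\ell^2$. The path leaves the strip with probability at most $(R-1)^{-2}$. By Chebyshev's inequality, both $\mathbb P_0(E)$ and $\mathbb P(E^c)$ are $O(M^{-2/3})$. Cauchy–Schwarz then gives
$$\langle Z^{1/2}\rangle_0\le\mathbb P_0(E)^{1/2}+\mathbb P(E^c)^{1/2}\le CM^{-1/3}.$$

Let $Z(I_i)$ be the contribution of paths ending in $I_i$. Jensen's and Hoeffding's inequalities give $\langle Z(I_i)^{1/2}\rangle_0\le e^{-(|i|-1)_+^2/4}$. We can therefore fix an absolute $M$ for which $\sum_i\langle Z(I_i)^{1/2}\rangle_0\le1/2$.

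**Iteration.** The square root is subadditive, so each further block reduces the mean of $\sum_iZ(I_i)^{1/2}$ by at least a factor two. By Jensen's inequality, leftover steps do not increase $\langle Z^{1/2}\rangle_0$. Thus, for $s\ge t/2$ and an initial law on an interval of length $2d\ge2\ell$, the partition function on $[s,t]$ satisfies
$$\langle Z^{1/2}\rangle_0\le C(d/\ell)^{1/2}e^{-\kappa(t-s)/\ell^2}.$$

In (15), use $D_J/Z_J\le(D_JZ_J)^{1/3}$, Hölder's inequality and $\langle D_J\rangle_0\le\pi(J)^2$. For an interval $J$ of length $2d$ this gives
$$\langle D_J/Z_J\rangle_0\le\langle D_J\rangle_0^{1/3}\langle Z_J^{1/2}\rangle_0^{2/3}\le C\pi(J)\,(d/\ell)\,e^{-\kappa(t-s)/\ell^2}.$$
Sum over the intervals $J=[id,(i+2)d)$, which cover every point twice:
$$\mathbb P(N_s,\ |X_s-X'_s|\le d)\le C(d/\ell)\,e^{-\kappa(t-s)/\ell^2}.\tag{16}$$

**Last meeting.** Put $m=\lceil\ell^2\rceil$ and $s_r=t-rm$. Let $r_*$ be the largest $r$ with $s_r\ge t/2$. The events $E_r=N_{s_r}\setminus N_{s_{r+1}}$ for $0\le r<r_*$, together with $E_{r_*}=N_{s_{r_*}}$, partition $\{X_t\ne X'_t\}$.

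On $E_r$ the replicas coincide at some time within the last $2(r+1)m$ steps. For $r=r_*$, time zero is such a time. So on $E_r$ their distances at times $s_r$ and $t$ are at most the sum of their oscillations over this window.

Each oscillation exceeds $(r+1)\sqrt m$ with probability at most $2e^{-(r+1)/16}$. Applying (16) with $d=2(r+1)\sqrt m$ gives $\mathbb P(E_r)\le Ce^{-\kappa r}$. Summing over $r$, and using $r_*+1>t/(2m)$, proves (ii). Each oscillation has $L^2$ norm at most $C\sqrt{(r+1)m}$, so Cauchy–Schwarz on each $E_r$ proves (iii). ∎

*C) Proofs of Theorems 1 and 2.*—For a fixed record, $S_t$ is at most the entropy of the difference $X_t-X'_t$ of two independent samples. An integer variable with mean absolute value $\mu$ has entropy at most $\ln[C(1+\mu)]$. Lemma 2(iii) thus gives the first bound in (6). Jensen's inequality gives $e^{-S_t/3}\le\sum_jp_j^{4/3}$, so Lemma 1 with $s=0$ gives the second. The remaining claims of Theorem 1 follow from the inequalities of Jensen and Markov.

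For $0<y\le1$, split according to whether $|X_t-X_t'|>\ell^+/\sqrt y$. Lemma 2(iii) gives
$$\mathbb P(p_{X_t}<y/\ell^+)\le C\sqrt y+(2\ell^+/\sqrt y+1)\,y/\ell^+\le C\sqrt y .\tag{17}$$
Together with Lemma 1, this has a consequence we use repeatedly:

**(U)** *If $\ell^+\le A\ell^-$, then $\ln(\ell^+p_{X_t})$ has exponential tails, with constants depending only on $A$.*

For Theorem 2, take $q$ as in Lemma 1 and set $\varrho=q_{X_t}/p_{X_t}$, so that $I(X_s;X_t|Y)=\langle\ln\varrho\rangle$. Lemma 1 and (17) bound $\langle(1+\ln_+\varrho)^2\rangle$ in terms of $A$.

Given $Y$, the replicas are independent copies of a Markov chain. Exchanging their futures at their first meeting in $[s,t]$ preserves their law. The conditional laws of $(X_s,X_t)$ and $(X_s,X'_t)$ therefore differ in total variation by at most $\mathbb P(N_s|Y)$. After averaging over $Y$, this reads $\langle(1-1/\varrho)_+\rangle\le\mathbb P(N_s)$.

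Finally, $\ln\varrho\le(1-1/\varrho)_+(1+\ln_+\varrho)$. Cauchy–Schwarz gives $I(X_s;X_t|Y)\le C\,\mathbb P(N_s)^{1/2}$, and Lemma 2 gives (8). ∎

## Supplemental Material

Sections I and II compare measurement models and pass to the continuum. Section III analyzes a schedule that serves as a reference. Sections IV and V prove Theorems 4 and 3.

### I. Comparison of measurement models

The following is the binary-input case of the less noisy ordering [9].

**Lemma 3.** *If two protocols satisfy $\Lambda_u\ge\tilde\Lambda_u$ on $(0,1)$ for all $u\le t$, then $\langle S_t\rangle\le\langle\tilde S_t\rangle$.*

*Proof.* Change the measurement at one reachable space-time site at a time. Let $\sigma\in\{0,1\}$ be its occupation, $a$ its outcome and $\mathcal F$ all other outcomes. Let $\phi(\rho)$ be the mutual information between a Bernoulli($\rho$) occupation and the outcome. Then
$$I(X_t;a|\mathcal F)=\big\langle\phi(\mathbb P(\sigma=1|\mathcal F))-\phi(\mathbb P(\sigma=1|\mathcal F,X_t))\big\rangle .$$
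Since $\phi''=-\Lambda$, the difference $\phi-\tilde\phi$ is concave. By Jensen's inequality, the first measurement gives at least as much information as the second. ∎

We use two families. The Gaussian outcome is $\mathcal N(\sigma\beta,1)$. The log-gamma outcome is a gamma variable $G$ of shape $\nu+1-\sigma$, so that $L=\nu/G$. It is the reciprocal of the outcome in Ref. [1], with $\nu=\gamma-1$.

Convexity bounds $\Lambda$ above by its endpoint values. Cauchy–Schwarz bounds it below by the squared difference of the two outcome means, divided by the variance of the mixture. This gives, respectively,
$$\frac{\beta^2}{1+\beta^2/4}\le\Lambda\le e^{\beta^2}-1,\qquad\frac1{\nu+1}\le\Lambda\le\frac1{\nu-1}\quad(\nu>1).\tag{S1}$$
So (9) holds with $c_u=\sqrt2\beta_u^2$ if $\beta_u\to0$, and with $c_u=\sqrt2/\nu_u$ if $\nu_u\to\infty$.

We also need two elementary comparisons. Increasing any $\nu_u$ cannot decrease $\langle S_t\rangle$, because it amounts to adding independent gamma noise to $G$. Prepending steps to a protocol cannot decrease the final entropy either, because revealing the position at the junction recovers the shorter protocol.

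### II. Continuum limit

**Lemma 4.** *Let $c\ge0$ be bounded and piecewise continuous on $[0,T]$, and put $\Delta t=T/N$. Consider $N$-step protocols with $\sqrt{2/\Delta t}\,\Lambda_u(\rho)-c(u\Delta t)\to0$ uniformly in $u\le N$ and $\rho$. Then*
$$\langle S_N\rangle+\tfrac12\ln(8\Delta t)\to\overline{S(T)} .$$

*Proof.* By Lemma 3 and (S1), it suffices to treat Gaussian outcomes with $\beta_u^2=\sqrt{\Delta t/2}\,[c(u\Delta t)+o(1)]$. Put $\Delta x=\sqrt{2\Delta t}$.

For constant $c$, Theorems 2.1 and 2.2 of Ref. [10] state that, under the blank law, $Z$ and $z_j/(2\Delta x)$ converge in law to $Z(T)$ and $z(x,T)$ when $j\Delta x\to x$. Their proof expands $\prod(1+\beta a)$ in polynomial chaos in the outcomes $a$. Each rescaled kernel converges in $L^2$ to the corresponding Wiener chaos kernel, and the squared norms are summable uniformly in $N$.

A time-dependent $\beta_u$ multiplies the kernel of order $k$ by a function that is bounded by $C^k$ and converges almost everywhere to $\prod_i\sqrt{c(t_i)}$. Both properties persist. Replacing $L-1$ by $\beta a$ costs $o(1)$ at each order, since $\|L-1-\beta a\|_2=O(\beta^2)$. Applying the argument to linear combinations gives joint convergence of the two partition functions.

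The nonnegative variables $z_j/(2\Delta x)$ are uniformly integrable, because their means converge to the mean of the limit. By (4), for bounded continuous $f$,
$$\big\langle f\big(p_{X_N}/(2\Delta x)\big)\big\rangle\to\int dx\;\overline{z\,f(z/Z)} .$$
The tails in $x$ are controlled here by $\langle z_j\rangle_0=\mathbb P(X_N=j)$. Since $\ell_N^\pm\asymp\sqrt N$, property (U) allows us to take $f=-\ln$. ∎

### III. A reference schedule

Consider log-gamma outcomes with $\nu_u=\theta u$. Write $K=(X_n+n)/2$ and index the posterior at time $n$ by $k=0,\dots,n$.

**Lemma 5.** *Jointly with $K$, the posterior at time $n$ is distributed as the normalization of*
$$w_k=\prod_{i=1}^kA_i\prod_{i=k+1}^nB_i .\tag{S2}$$
*Given $K$, the $A_i$ and $B_i$ are independent gamma variables of shapes $\theta(n+1-i)+\mathbf 1_{i\le K}$ and $\theta i+\mathbf 1_{i>K}$.*

*Proof.* Let $Q_n$ be the product law with shapes $\theta(n+1-i)$ and $\theta i$. The mean of $w_k$ under $Q_n$ is $\theta^nn!\binom nk$. The claim is therefore that $(K=k,A,B)$ has law proportional to $w_k\,dQ_n$. This is trivial for $n=0$.

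For the induction step, put $\nu=\theta(n+1)$. Add to the reference law independent gamma variables $G_0,\dots,G_{n+1}$ of shape $\nu+1$. The new position and all these variables have joint density proportional to $(w_{k-1}+w_k)/G_k$, where $w_{-1}=w_{n+1}=0$. The new posterior is proportional to the same expression.

Set $U_i=A_i/(A_i+B_i)$, with $U_0=1$ and $U_{n+1}=0$. Define
$$A'_{i+1}=G_iU_i\quad(0\le i\le n),\qquad B'_i=G_i(1-U_i)\quad(1\le i\le n+1).$$
Let $w'$ be built from $A',B'$ as in (S2). Direct multiplication gives
$$\frac{w_{k-1}+w_k}{G_k}=\frac{\prod_{i=1}^n(A_i+B_i)}{\prod_{i=0}^{n+1}G_i}\;w'_k .$$
The prefactor does not depend on $k$, so the posterior is proportional to $w'$.

Under the reference law, the sums $A_i+B_i$ are independent of $(U,G)$ and integrate out. The factor $1/\prod G_i$ lowers the shape of every $G_i$ to $\nu=\theta(n+1-i)+\theta i$. By the beta–gamma identity, $(A',B')$ then has reference law $Q_{n+1}$. The remaining density is $w'_k$, as required. ∎

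Let $h(n,\nu)$ be the average entropy of this protocol at time $n$, with $\theta=\nu/n$.

**Lemma 6.** *If $n\to\infty$ and $\sqrt{2n}/\nu\to g\in(0,\infty)$, then $h(n,\nu)-\frac12\ln(n/8)\to\Psi(g)$. The function $\Psi$ is nonincreasing, and*
$$\Psi(g)=S_\infty-\ln g-4\zeta(3)g^{-2}+O(g^{-4})\qquad(g\to\infty).\tag{S3}$$

*Proof.* Given $K$, the increments $\ln(w_i/w_{i-1})=\ln(A_i/B_i)$ are independent. For $|i-n/2|=O(\sqrt n)$ their means are
$$\ln\frac{n+1-i}i\mp\frac2\nu+o(n^{-1/2}),$$
with the upper sign for $i>K$. Their variances are $(4+o(1))/\nu$, and their centered fourth moments are $O(\nu^{-2})$.

Put $y=(k-K)\sqrt{8/n}$ and $\eta=(K-n/2)\sqrt{8/n}$. By the invariance principle, $\ln(w_k/w_K)$ converges in law, locally uniformly in $y$, to the exponent in (11). The posterior mass at $|y|>M$ has mean at most $C/M$. Hence $\sqrt{8/n}\sum_kw_k/w_K$ converges in law to the integral in (11). Property (U) gives convergence of the mean logarithm. Monotonicity of $\Psi$ follows from monotonicity of $h$ in $\nu$.

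For (S3), put $\varepsilon=1/(2g^2)$ and let $\mathsf N$ be an independent standard normal variable. Rescaling $y$ gives
$$\Psi(g)+\ln g=F(\varepsilon):=\mathbb E\ln\int dy\;e^{B(y)-|y|/2+\sqrt\varepsilon\,\mathsf Ny-\varepsilon y^2/2}.$$
Let $\mu_\varepsilon$ be the probability measure proportional to the integrand. Gaussian integration by parts, applied once and then again, gives
$$F'(\varepsilon)=-\tfrac12\mathbb E\big[\mu_\varepsilon(y)^2\big],\qquad|F''(\varepsilon)|\le C\,\mathbb E\,\mu_\varepsilon(y^4).$$

The measure $\mu_\varepsilon$ is the posterior, seen from the true value, of a Brownian change point [13] with prior $\mathcal N(0,1/\varepsilon)$. The maximum-likelihood error is $\hat y=\arg\max[B(y)-|y|/2]$, which has exponential tails and does not depend on $\varepsilon$. Given the data, the true value and a posterior sample have the same law. Hence $\mathbb E\,\mu_\varepsilon(y^4)\le16\,\mathbb E\,\hat y^4$.

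This uniform bound and dominated convergence extend $F$ and $F'$ continuously to $\varepsilon=0$. Thus
$$F(\varepsilon)=F(0)-\tfrac\varepsilon2\,\mathbb E[\mu_0(y)^2]+O(\varepsilon^2).$$
Dufresne's identity [14] states that $\int_0^\infty e^{B(y)-y/2}dy$ has the law of $2/\mathsf E$, with $\mathsf E$ a unit exponential variable. With an independent copy $\mathsf E'$, it gives $F(0)=\mathbb E\ln(2/\mathsf E+2/\mathsf E')=S_\infty$. Rubin and Song [15] proved that $\mathbb E[\mu_0(y)^2]=16\zeta(3)$. Equation (S3) follows. ∎

### IV. Slowly decreasing monitoring

We prove Theorem 4. Constants may depend on $A$, and we may take $A\ge1$. Put
$$c=c(t),\qquad\delta=g^{-4}\ln^2g,\qquad T=Mc^{-2}\ln g,\qquad\frac1v=\max\Big(-\frac{\dot c(t)}c,\ \frac1{tg^2}\Big),$$
where $M$ is a constant chosen below. For large $g$ we have $v\ge t/A$ and $T\le\min(t,v)/2$. Taylor's formula for the reciprocal of the strength gives, for $0\le r\le T$,
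$$c_-\frac v{v-r}\le c(t-r)\le c_+\frac v{v-r},\qquad c_\pm=c\,(1\pm C\delta).$$
The outer functions are the final stretches of the schedules $c_\pm v/s$, $0<s\le v$.

Discretize all three schedules with time step $\Delta t$ and log-gamma outcomes. Take $\nu$ equal to $\sqrt{2/\Delta t}$ divided by the strength, with no measurement where the strength vanishes. The outer two are then of the type in Sec. III. For small $\Delta t$, rounding $v/\Delta t$ to an integer is absorbed in $C\delta$.

Condition each protocol on the position a time $T$ before its end. By Sec. I, the three conditional entropies are ordered. In each protocol $\ell^+/\ell^-\le C$ and $(\ell^+)^2\Delta t\le C/c^2$. By Theorem 2, the conditioning changes each entropy by at most $Ce^{-\kappa M\ln g}$, uniformly in small $\Delta t$. Choose $M$ so that this is $O(g^{-4})$.

Now let $\Delta t\to0$. Lemmas 4 and 6 show that, up to $O(g^{-4})$, the entropy $\overline{S(t)}$ lies between the two numbers
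$$\tfrac12\ln v+\Psi(c_\pm\sqrt v)=S_\infty-\ln c-\frac{4\zeta(3)}{c^2v}+O(\delta).$$
Since $1/(c^2v)=-\dot c(t)/c^3+O(g^{-4})$, this proves (14). ∎

### V. The marginal case and the crossover

We prove Theorem 3.

**Existence of $\Phi$.** For $g=0$ there is no monitoring, and $\Phi(0)=\frac12\ln(4\pi e)$. For $g>0$, take log-gamma outcomes with $\nu_u=\sqrt{2u}/g$, switched on after time $\epsilon t$ or after time $\epsilon't$, where $\epsilon'<\epsilon\le1/2$. For large $t$ both protocols have $\ell^+\le2\ell^-$. Theorem 2 and Lemma 4 give $|\Phi_\epsilon-\Phi_{\epsilon'}|\le C\epsilon^{1/8}$, with $C$ absolute. The limit therefore exists, with the stated rate.

**Finite coupling.** Take a protocol as in (a), and a sequence of times along which $g_t=c_t\sqrt t\to g<\infty$. If $g>0$, regular variation forces $\alpha=1/2$. In every case, the uniform convergence theorem for regularly varying sequences gives $c_u\sqrt t-g(u/t)^{-1/2}\to0$ uniformly on $\epsilon t\le u\le t$. It also bounds $\ell_t^+/\ell_t^-$.

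By Theorem 2, deleting the measurements up to time $\epsilon t$ changes $\langle S_t\rangle$ by $O(\epsilon^{1/8})$. Apply Lemma 4 with $T=1$, and then let $\epsilon\to0$. Along the sequence,
$$\langle S_t\rangle-\tfrac12\ln(t/8)\to\Phi(g).\tag{S4}$$

**Monotonicity and bounds.** We apply (S4) to $\nu_u=\sqrt{2u}/g$ and use the comparisons of Sec. I. Monotonicity in $\nu_u$ shows that $\Phi$ is nonincreasing.

For $b>1$, compare this protocol with the one of coupling $bg$ run for $\lceil b^2t\rceil$ steps. Counted backward from the end, the latter has larger values of $\nu$ during its last $t$ steps. Hence $\Phi(bg)+\ln b\ge\Phi(g)$. The two monotonicity properties imply continuity on $(0,\infty)$.

The concave function $\nu_u$ lies between its chord and its tangent:
$$\nu_t\,\frac ut\le\nu_u\le\nu_t\,\frac{t+u}{2t}.$$
It follows that $h(t,\nu_t)\le\langle S_t\rangle\le h(2t,\nu_t)$. Lemma 6 now gives (12). The bounds differ by at most $\frac12\ln2$ because $\Psi$ is nonincreasing.

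**Large $g$.** Apply Theorem 4 at $t=1$ to $c(s)=gs^{-1/2}\mathbf 1_{s>\epsilon}$, with $\epsilon<1/2$. Its error is uniform in $\epsilon$, which gives the second line of (13).

**Small $g$.** Take $\epsilon=g^{16}$, so that $\Phi_\epsilon-\Phi=O(g^2)$, and put $\delta=g\ln(1/g)$. Let $\hat z=\sqrt{4\pi}\,z(0,1)$. By shear invariance of the noise, $z(x,1)$ has the law of $\hat z\,e^{-x^2/4}/\sqrt{4\pi}$. Hence, as in Ref. [1],
$$\Phi_\epsilon(g)=\Phi(0)+\overline{Z\ln Z}-\overline{\hat z\ln\hat z}.$$

The Wiener chaos of order $k$ in $Z$ has squared norm
$$\int_{0=s_0<s_1<\dots<s_k<1}\ \prod_{i=1}^k\frac{2c(s_i)\,ds_i}{\sqrt{8\pi}}\Big(\frac1{s_i-s_{i-1}}\Big)^{1/2}.$$
For $\hat z$, one adds $1/(1-s_i)$ inside each parenthesis. In both cases each successive integration contributes at most $C\delta$.

Hypercontractivity [16] bounds the $L^3$ norm of a chaos of order $k$ by $2^{k/2}$ times its $L^2$ norm. So $Z-1$ and $\hat z-1$ are $O(\sqrt\delta)$ in $L^3$. For $x\ge0$ we have $|x\ln x-(x-1)-\frac12(x-1)^2|\le C|x-1|^3$. Therefore
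$$\Phi_\epsilon(g)-\Phi(0)=-\frac g{\sqrt{8\pi}}\int_\epsilon^1\frac{(1-s)^{-1/2}-1}s\,ds+O(\delta^{3/2}).$$
The integral is $2\ln2+O(\epsilon)$. This proves the first line of (13) and continuity at zero, and completes (b) and (c).

**Divergent coupling.** It remains to treat, in (a), a sequence of times along which $g_t\to\infty$. Fix a large $M$ and put $n=\lfloor M/c_t^2\rfloor$. Then $n\to\infty$ and $n=o(t)$, so $c_u/c_t\to1$ uniformly over the last $n$ steps.

Since $\ell_t^\pm\asymp1/c_t$, Theorem 2 gives $|\langle S_t\rangle-H(X_t|Y,X_{t-n})|\le Ce^{-\kappa M}$. By Lemma 4,
$$H(X_t|Y,X_{t-n})+\tfrac12\ln(8c_t^2)\to\overline{S(M)},$$
where the right side is computed with $c\equiv1$. By Theorem 4, it tends to $S_\infty$ as $M\to\infty$. Using (13), we obtain
$$\langle S_t\rangle=\tfrac12\ln(t/8)+S_\infty-\ln g_t+o(1)=\tfrac12\ln(t/8)+\Phi(g_t)+o(1).$$

Every sequence of times tending to infinity has a subsequence along which $g_t$ converges in $[0,\infty]$. The last display, together with (S4) and the continuity of $\Phi$, therefore proves (a). ∎
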